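# A Short Proof That the Student Depth Is a Halfspace Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mizera and Müller showed that their Student depth of a location-scale pair is the halfspace depth in the Poincaré plane. This paper gives a short proof, valid for every probability measure on the line and every scale, zero included. Adding one term to the quadratic that defines the depth turns it into the equation of the required Poincaré line, so that no trigonometry, roots or hyperbolic parallels are needed. Short proofs also follow for the Möbius equivariance, when the pole carries no mass and is not the evaluated point, and for a quantile formula describing the depth contours of an arbitrary probability measure.

*Key words and phrases.* Depth contours; Halfspace depth; Location-scale model; Möbius equivariance; Poincaré plane.

## 1. Introduction

This paper simplifies the proof of the central result of Mizera and Müller (2004), their Theorem 3. That theorem identifies the Student depth, an instance of the general construction of Rousseeuw and Hubert (1999) and Mizera (2002), with the halfspace depth of Tukey (1975) transplanted to the Lobachevski geometry. Our references to its numbering and proofs follow the manuscript version of their paper.

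Section 2 states the theorem and compares the two arguments; a reader interested only in the new proof needs that section and the first half page of the Appendix. Section 3 treats the Möbius equivariance, their Theorem 5. Section 4 treats the depth contours, their Theorems 8 and 9, which have the longest proofs in their paper. Section 5 concludes. The proofs are collected in the Appendix and use no result from the works cited.

## 2. The Student depth and Poincaré halfspaces

The **Poincaré plane** is the set $\mathbb{PP}=\mathbb R\times[0,\infty)$. We write $(m,s)$ for its running point and reserve $(\mu,\sigma)$ for the point whose depth is evaluated.

DEFINITION 1 (Mizera and Müller 2004). The **Student depth** of $(\mu,\sigma)\in\mathbb{PP}$ with respect to a Borel measure $P$ on $\mathbb R$ is

$$
d(\mu,\sigma)=d(\mu,\sigma,P)=\inf_{u\ne0}P\bigl\{y:\ u_1(y-\mu)+u_2\bigl((y-\mu)^2-\sigma^2\bigr)\ge0\bigr\}. \tag{1}
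$$

A **Poincaré line** is a vertical halfline, or a semicircle centered on the axis $s=0$. Its two closed sides are **Poincaré halfspaces**. These are therefore the subsets of $\mathbb{PP}$ given by

$$
\pm(m-a)\ge0\qquad\text{or}\qquad\pm\bigl((m-a)^2+s^2-r^2\bigr)\ge0, \tag{2}
$$

with $a\in\mathbb R$ and $r>0$. The boundary $\partial H$ of such a halfspace $H$ is the Poincaré line on which equality holds. A datapoint $y$ is identified with $(y,0)$, so for $H\subset\mathbb{PP}$ the symbol $P(H)$ means $P\{y:(y,0)\in H\}$.

THEOREM 1. *Let $(\mu,\sigma)\in\mathbb{PP}$ and let $P$ be a Borel measure on $\mathbb R$. If $\sigma=0$, assume that $P$ is finite on bounded sets, as every probability measure is. Then, with $H$ ranging over Poincaré halfspaces,*

$$
d(\mu,\sigma)=\inf_{H:\ (\mu,\sigma)\in\partial H}P(H)=\inf_{H:\ (\mu,\sigma)\in H}P(H). \tag{3}
$$

For an empirical probability the infima are minima of proportions of datapoints, which is the sample form of the theorem. Some assumption at $\sigma=0$ is needed: if $P$ counts rational points and $\mu$ is irrational, then $d(\mu,0)=0$, while every Poincaré halfspace has infinite measure.

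The proof rests on inserting the term $s^2$ into the quadratic in (1):

$$
Q_u(m,s)=u_1(m-\mu)+u_2\bigl((m-\mu)^2+s^2-\sigma^2\bigr). \tag{4}
$$

On the axis $s=0$ nothing has changed. In the plane, $Q_u=0$ is the equation of a Poincaré line through $(\mu,\sigma)$, unless $\sigma=u_1=0$.

The original proof has four steps. It parametrizes $u$ by a double angle, solves the quadratic inequality in two ranges of the angle, checks that the circle through the roots meets $(\mu,\sigma)$, and then obtains the second equality in (3) from the behavior of hyperbolic parallels. With (4), the first two steps disappear, the third is the identity $Q_u(\mu,\sigma)=0$, and the fourth amounts to dropping a nonnegative constant. The original computation also divides by $\sigma$, whereas ours includes $\sigma=0$.

The ingredients are classical. The linear structure of equations of circles is treated by Schwerdtfeger (1962), and dropping a constant is the usual way to move a Euclidean halfspace until its boundary meets a given point. A relative of the second equality in (3), for distributions carried by the hyperbolic space itself rather than by its ideal boundary, appears in Theorem 4.1 of Louvet and Paindaveine (2026).

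We know of no earlier proof of (3) other than the original one. We have not, however, been able to consult the discussion published with it. As we recall, Eppstein (2004) recasts the depth there in the language of computational geometry, and his comment may overlap with our approach, especially with the lifting below.

## 3. The parabola and the Möbius equivariance

The function (4) becomes affine under the lifting $L(m,s)=(m,\,m^2+s^2)^T$, a standard device of computational geometry; see Edelsbrunner and Seidel (1986). Indeed,

$$
Q_u(m,s)=v^T\bigl(L(m,s)-L(\mu,\sigma)\bigr),\qquad v=(u_1-2\mu u_2,\ u_2)^T, \tag{5}
$$

and $u\mapsto v$ is a linear bijection. Setting $s=0$ shows that $d(\mu,\sigma)$ is the ordinary bivariate halfspace depth of $(\mu,\mu^2+\sigma^2)$ with respect to the lifted data $(y,y^2)$.

Mizera and Müller caution, in their Section 4, that lifting the standardized residuals to a parabola gives points that move with the parameters. By (5), the lifted points can stay fixed if the raw data are lifted and the fit is represented by the first two moments of the corresponding Gaussian distribution. The same identity gives the following property, whose formulation goes back to the work of McCullagh (1996) on Cauchy estimation.

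THEOREM 2. *Let $P$ be a probability measure on $\mathbb R$, and let $g(y)=(ay+b)/(cy+e)$ have real coefficients with $ae-bc\ne0$. If $c\neq0$, assume that the pole $-e/c$ has $P$-measure zero and differs from $\mu+\mathrm i\sigma$. Then*

$$
d(\mu,\sigma,P)=d(\bar\mu,\bar\sigma,P\circ g^{-1}),
$$

*where $\bar\mu=\operatorname{Re}g(\mu+\mathrm i\sigma)$ and $\bar\sigma=|\operatorname{Im}g(\mu+\mathrm i\sigma)|$.*

The assumptions on the pole only ensure that the transformed distribution lives on $\mathbb R$ and the transformed parameter in $\mathbb{PP}$.

## 4. The depth contours

The **depth contour** at level $\delta$ is the set on which $d(\mu,\sigma)\ge\delta$. Let $F(y)=P((-\infty,y])$, let $F(y-)$ be its left limit, and let $q_\beta=\min\{y:F(y)\ge\beta\}$ for $0<\beta<1$.

THEOREM 3. *Let $P$ be any probability measure on $\mathbb R$, let $0<\delta\le1$, and let $(\mu,\sigma)\in\mathbb{PP}$. Then $d(\mu,\sigma)\ge\delta$ if and only if both*

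$$
\sigma^2\ge(\mu-q_\beta)(q_{\beta+\delta}-\mu)\qquad\text{for all }\beta\in(0,1-\delta) \tag{6}
$$

*and*

$$
\sigma^2\le(\mu-q_\beta)(q_{\beta+1-\delta}-\mu)\qquad\text{for all }\beta\in(0,\delta). \tag{7}
$$

Consider first a sample $y_{(1)}\le\dots\le y_{(n)}$, with ties allowed. The depth is a multiple of $1/n$, so $\delta$ may be replaced by $k/n$, where $k=\lceil n\delta\rceil$. Since $q_\beta=y_{(\lceil n\beta\rceil)}$, the two conditions become

$$
\max_{1\le i\le n-k}(\mu-y_{(i)})(y_{(i+k)}-\mu)\ \le\ \sigma^2\ \le\ \min_{1\le i\le k}(\mu-y_{(i)})(y_{(n-k+i)}-\mu),
$$

the left one being void for $k=n$. This is Theorem 8 of Mizera and Müller. Their side condition $y_{(k)}\le\mu\le y_{(n-k+1)}$ says that the minimum is nonnegative. Positive terms in the maximum can come only from the $k$ largest datapoints below $\mu$, to which they restrict it.

Their Theorem 9 is stated for general $P$, but its proof is written out only for densities with connected support. It restricts $\beta$ in (6) to $(F(\mu)-\delta,F(\mu))$. This changes nothing, because $q_\beta$ is left continuous and the products are nonpositive outside the closure of that interval. It also has the side condition $\delta\le\min\{F(\mu),1-F(\mu)\}$. The condition implied by (7), as the proof shows, is

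$$
\delta\le\min\{F(\mu),\,1-F(\mu-)\}. \tag{8}
$$

The two agree unless $\mu$ is an atom, and in that case the left limit is necessary: the unit mass at $0$ has $d(0,0)=1$ but $1-F(0)=0$.

EXAMPLE 1. For the uniform distribution on $[0,1]$, with $\mu=1/2$ and $\delta\le1/2$, conditions (6) and (7) read $\delta^2/4\le\sigma^2\le(1-2\delta)/4$. The largest depth on the line $\mu=1/2$ is therefore $\sqrt2-1$, in agreement with the value $0.414$ in Figure 7 of Mizera and Müller.

## 5. Conclusion and open problems

The geometry of the Student depth can be read directly from its definition, because the quadratics in (1) are restrictions of the equations of Poincaré lines to the axis. The argument depends on this quadratic form. It does not cover the location-scale depths derived from the logistic, slash or Laplace densities, and we leave open whether they admit a comparable description.

## Appendix

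PROOF OF THEOREM 1. Call the three quantities in (3) $d$, $d_1$, $d_2$, in that order. Trivially $d_2\le d_1$. By (1) and (4), we have $d=\inf_{u\ne0}P\{Q_u\ge0\}$ and $Q_u(\mu,\sigma)=0$.

*$d\le d_2$.* Expanded in powers of $m-\mu$, each inequality in (2) reads $Q_u+c\ge0$ for some $u\ne0$ and some constant $c$. If the halfspace contains $(\mu,\sigma)$, then $c\ge0$. It then contains $\{Q_u\ge0\}$, so its measure is at least $d$.

*$d_1\le d$.* Let $u\ne0$. The curve $Q_u=0$ passes through $(\mu,\sigma)$. It is a vertical halfline if $u_2=0$, and otherwise a semicircle centered at $(\mu-u_1/(2u_2),\,0)$. So $\{Q_u\ge0\}$ is a Poincaré halfspace with $(\mu,\sigma)$ on its boundary, and $P\{Q_u\ge0\}\ge d_1$. The only exception is radius zero, that is, $\sigma=u_1=0$. In that case

$$
P\{Q_u\ge0\}\ \ge\ P(\{\mu\})=\lim_{\varepsilon\downarrow0}P([\mu,\mu+\varepsilon])\ \ge\ d_1,
$$

because the half-disk with base $[\mu,\mu+\varepsilon]$ has $(\mu,0)$ on its boundary. □

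PROOF OF THEOREM 2. Every $g$ is a composition of affine maps and at most one reciprocal. An affine map $y\mapsto ay+b$ merely replaces $u$ in (1) by $(au_1,a^2u_2)$. It remains to treat $g(y)=1/y$, with $P(\{0\})=0$ and $\rho=\mu^2+\sigma^2>0$. By (5),

$$
d(\mu,\sigma,P)=\inf\bigl\{P\{Ay^2+By+C\ge0\}:\ (A,B,C)\ne0,\ \ A\rho+B\mu+C=0\bigr\}.
$$

The transformation replaces $y,\mu,\rho$ by $1/y,\ \mu/\rho,\ 1/\rho$. Multiplying the resulting inequality by $y^2$ and the resulting constraint by $\rho$ gives the same infimum, with $A$ and $C$ interchanged. □

PROOF OF THEOREM 3. By Theorem 1, $d(\mu,\sigma)<\delta$ exactly when some Poincaré halfspace of measure less than $\delta$ contains $(\mu,\sigma)$. Put $h(a,b)=(\mu-a)(b-\mu)$. The semicircle with endpoints $a<b$ has equation $s^2=(m-a)(b-m)$, so:

- its inner side contains $(\mu,\sigma)$ exactly when $\sigma^2\le h(a,b)$, and has measure $F(b)-F(a-)$;
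- its outer side contains $(\mu,\sigma)$ exactly when $\sigma^2\ge h(a,b)$, and has measure $F(a)+1-F(b-)$.

For $a\le b$, we have $h(a,b)\ge0$ exactly when $a\le\mu\le b$, and then moving both endpoints outward strictly increases $h$. The definition of $q_\beta$ gives

$$
y<q_\beta\iff F(y)<\beta,\qquad\qquad F(y-)>\beta\ \Longrightarrow\ q_\beta<y\ \Longrightarrow\ F(y-)\ge\beta. \tag{9}
$$

*Necessity.* If (6) fails at $\beta$, then by continuity $\sigma^2<h(a,b)$ for some $q_\beta<a<b<q_{\beta+\delta}$. The inner side contains $(\mu,\sigma)$, and by (9) its measure is less than $(\beta+\delta)-\beta=\delta$.

If (7) fails at $\beta$, then $\sigma^2>h(a,b)$ for some $a<q_\beta$ and $b>q_{\beta+1-\delta}$. The outer side contains $(\mu,\sigma)$, and by (9) its measure is less than $\beta+1-(\beta+1-\delta)=\delta$.

*Sufficiency.* Assume (6) and (7). By (7),

$$
q_\beta\le\mu\le q_{\beta+1-\delta}\qquad\text{for all }\beta\in(0,\delta). \tag{10}
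$$

By (9), this gives $F(\mu)\ge\beta$ and $F(\mu-)\le\beta+1-\delta$ for all such $\beta$, and (8) follows. Hence every halfspace with vertical boundary that contains $(\mu,\sigma)$ has measure at least $\delta$.

Suppose that an inner side of measure less than $\delta$ contains $(\mu,\sigma)$. Then $a\le\mu\le b$, and we can choose $\beta$ with $F(b)-\delta<\beta<F(a-)$. By (8), $\beta\in(0,1-\delta)$, and by (9), $q_\beta<a$ and $b<q_{\beta+\delta}$. Thus $\sigma^2\le h(a,b)<h(q_\beta,q_{\beta+\delta})$, contradicting (6).

Suppose finally that an outer side of measure less than $\delta$ contains $(\mu,\sigma)$. Choose $\beta$ with $F(a)<\beta<F(b-)-1+\delta$. Then $\beta\in(0,\delta)$, and (9) and (10) give $a<q_\beta\le\mu\le q_{\beta+1-\delta}<b$. Thus $\sigma^2\ge h(a,b)>h(q_\beta,q_{\beta+1-\delta})$, contradicting (7). □
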